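# Knowledge Hypergraphs: How Many Weights Does a Position Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

HypE distinguishes the arguments of a relation only through convolutional filters attached to their positions. We ask how many filter weights per position it needs when the embedding dimension is unrestricted. For arity $\alpha$ and at least $\alpha$ entities, full expressivity takes exactly $\alpha$ weights. Sparse worlds need far fewer: at any arity, $q$ weights represent every world with fewer than $(q+1)!/2$ facts on distinct entities, and this is sharp. Almost every world needs $\alpha/2$ weights, up to an additive logarithmic term. For an ensemble of HypE models, the typical requirement falls to $2\sqrt\alpha+(\kappa+o(1))\alpha^{1/6}$, where $\kappa$ is the median of the Tracy–Widom distribution.

## 1 Introduction

A *knowledge hypergraph* records facts $r(e_1,\dots,e_\alpha)$ whose truth may depend on the order of the entities. Fatemi et al. (2020) introduced *HypE* to predict such facts. HypE keeps one embedding for each entity and transforms it with filters that depend on the entity's position. They prove that it is fully expressive, using long embeddings and one filter of length $\alpha$ per position.

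Expressivity is usually measured by the embedding dimension. In HypE, however, everything that distinguishes one position from another passes through $n$ filters of length $l$. We call $q=nl$ the *filter budget*. A larger dimension cannot compensate for a budget that is too small.

Consider the relation *clockwise* on three towns along a ring road. It holds for $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$, and fails for the other three orders. With $q=2$, the sum of the three true scores minus the sum of the three false scores is a combination of $3\times3$ determinants of rank at most two. It is therefore zero, and no model with this budget represents the relation.

In this work, we determine how far such obstructions reach. They turn out to be rare enough that the worst case, the sparse case and the typical case have different answers. For instance, Fatemi et al. use $n=l=2$ on their binary benchmarks. With five or more entities, this setting is not fully expressive at arity five. Yet at every arity it represents all worlds whose facts have distinct entities, provided no relation holds for more than 59 orders of the same entities.

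Our contributions are: (1) the exact budget for full expressivity, (2) an exact factorial law for sparse worlds, (3) the budget of almost every world, up to an additive logarithmic term, and (4) the first two asymptotic terms of the typical budget for ensembles. The lower bounds hold in every embedding dimension. The upper bounds make no attempt to keep the dimension small.

## 2 Related Work

Three lines of work bear on our question.

**Expressivity of hypergraph embeddings.** Full expressivity is known for HypE and HSimplE [Fatemi et al., 2020] and for later models such as BoxE [Abboud et al., 2020]. Fatemi et al. (2021) show a limitation of HypE on relational selection when the dimension is smaller than the number of entities. We know of no earlier bound on the filter budget other than the sufficient value $\alpha$.

**Tensors and descents.** The span of the permutations of a decomposable tensor is studied by Berget and Fink (2018). Descent counts for related spaces appear in [Garsia and Stanton, 1984; Raicu et al., 2021]. Lotter and Preiß (2026) obtain, for piecewise symmetric tensors, the dimension formula and the threshold that appear in our Theorems 1 and 2. We transfer these to HypE by degenerating its filters to their triangular bases, and claim no novelty for the count itself. Our main results, Theorems 3–5, concern the *signs* of the scores, which a dimension count does not determine.

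**Capacity of classifiers and codes.** For points in general position, a linear classifier fits almost all labelings once its dimension passes half the number of points [Cover, 1965]. Structured features are not in general position, and need other arguments. O'Donnell and Servedio (2008) bound the threshold degree of almost every Boolean function of $k$ variables by $k/2+O(\sqrt{k\log k})$. Anthony (2026) improves this to $\lceil k/2\rceil$ through erasure decoding. His proof uses the affine symmetry of Reed–Muller codes, which we do not have here.

We follow the connection with erasures and use the averaging argument behind [Kudekar et al., 2017]. Like Pfister (2026), we give up a little rate to obtain an exponentially small error. Where he uses a symmetric family of projections, we use multiplication by interpolating functions together with the steepness argument of Grimmett and Piza (1997). This lets our factorial law sharpen the bound for random worlds.

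## 3 Definition and Notation

Let $\mathcal E=\{1,\dots,N\}$, with $N\ge2$, be the entities, and let $\mathcal R$ be a nonempty finite set of relations of arity $\alpha\ge2$. A *world* $\tau$ assigns a truth value to each of the $T=|\mathcal R|N^\alpha$ tuples. The true tuples are its *facts*.

A *class* $X\subseteq\mathcal E^\alpha$ consists of all rearrangements of one sequence. A class is *simple* if its sequences have no repeated entity, and a world is *simple* if its facts have none. The *multiplicity* of a world is the largest number of facts that one relation has in one class. For $x\in\mathcal E^\alpha$, let $\operatorname{des}(x)$ be the number of *descents*, that is, indices $i$ with $x_i>x_{i+1}$.

HypE has embeddings $\mathbf e,\mathbf r\in\mathbb R^d$, filters $\omega_{i1},\dots,\omega_{in}\in\mathbb R^l$ for each position $i$, and a projection matrix $P$. With $*$ denoting convolution with stride $s$ and no bias, it computes

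$$
f(\mathbf e,i)=\operatorname{concat}(\mathbf e*\omega_{i1},\dots,\mathbf e*\omega_{in})P,
\qquad
\phi_r(e_1,\dots,e_\alpha)=\sum_{j=1}^d\mathbf r^{(j)}\prod_{i=1}^\alpha f(\mathbf e_i,i)^{(j)}.
$$

We collect the filters of position $i$ in one vector $\omega_i\in\mathbb R^q$, and call the matrix $\omega$ with rows $\omega_i$ the *bank*. Let $V(\omega)$ be the span of the functions

$$
x\longmapsto\prod_{i=1}^\alpha\langle\omega_i,g_{x_i}\rangle,\qquad g_1,\dots,g_N\in\mathbb R^q. \tag{1}
$$

By Lemma 1 in the supplementary material, these are exactly the scores available with bank $\omega$. For a space $V$ of functions, $V|_X$ denotes its restriction to $X$.

A model *represents* a world if its scores are positive on facts and negative on all other tuples. A nonzero threshold gives nothing more: after a small perturbation every $\omega_i$ is nonzero, and then $V(\omega)$ contains the constants. We write $q(\tau)$ for the least budget of a model that represents $\tau$.

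Our constructions for a single model all use the *Vandermonde bank* $\omega_i=(1,t_i,\dots,t_i^{q-1})$, where $t_1,\dots,t_\alpha$ are fixed real numbers algebraically independent over $\mathbb Q$. We denote its score space by $V_q$. Since representation is an open condition, the weights can afterwards be made rational.

## 4 The Filter Budget of HypE: Main Results

We state each result with the idea of its proof. Complete proofs are in the supplementary material.

**Arbitrary worlds.** We first count how many scores in a class can be chosen independently.

**Theorem 1 (Degrees of freedom).** *For every class $X$ and every bank $\omega$ of budget $q$,*
$$\dim V(\omega)|_X\le\#\{x\in X:\operatorname{des}(x)<q\},$$
*with equality for the Vandermonde bank.*

**Theorem 2 (Expressivity).** *Budget $q$ represents every world with $N$ entities, arity $\alpha$ and any number of relations if and only if $q>\alpha(1-1/N)$. For $N\ge\alpha$, this means $q\ge\alpha$.*

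*Proof idea.* Each sequence with fewer than $q$ descents gives a score function. Each of the other sequences gives a linear constraint on the scores.

**Sparse worlds.** The relation *clockwise* has an analogue for every budget. Among simple worlds, there is no smaller obstruction.

**Theorem 3 (Factorial law).** *The Vandermonde bank of budget $q$ represents every simple world of multiplicity less than $(q+1)!/2$, and every world of multiplicity less than $2^{q-1}$. If $q<\alpha\le N$, there is a simple world with one relation and exactly $(q+1)!/2$ facts that no model of budget $q$ represents.*

*Proof idea.* A constraint at budget $q$ on a simple class splits into at least $q+1$ disjoint constraints at budget $q-1$.

Over all arities, the worst simple world with $m$ facts thus needs exactly $\min\{q:(q+1)!>2m\}\sim\log m/\log\log m$ weights per position.

**Typical worlds.** In a *random world*, each tuple is true independently with probability $1/2$. In a *random simple world*, the same holds for tuples of distinct entities, and all other tuples are false. Let
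$$\mu=\frac\alpha2\Bigl(1-\frac1N\Bigr),$$
which is half the threshold in Theorem 2.

**Theorem 4 (Typical worlds need half the budget).** *With probability tending to one as $\alpha\to\infty$, uniformly in $N$ and $\mathcal R$, a random world satisfies*
$$\mu-4<q(\tau)\le\mu+\log_2(\alpha\ln T)+10.$$
*For $N\ge\alpha$, a random simple world likewise satisfies $\mu-4<q(\tau)\le\mu+4+b$, where $b$ is the least integer with $(b+1)!\ge16\alpha\ln T+1$.*

*Proof idea.* In the largest class, about half of the sequences have fewer than $\mu$ descents. Below this point, all banks together produce too few sign patterns. Above it, a few extra weights let us correct a score at any small set of tuples, and this forces almost all sign patterns to occur.

If $\ln T$ is polynomial in $\alpha$, the two windows have widths $O(\log\alpha)$ and $O(\log\alpha/\log\log\alpha)$.

Theorem 4 also shows that repeated entities change the law in Theorem 3. For large $q$, taking $N=2$ and $\alpha=4q+16$ gives a world with at most $2^{4q+16}$ facts that budget $q$ cannot represent. With repetitions, the worst world with $m$ facts therefore needs $\Theta(\log m)$ weights.

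## 5 Ablation: Removing the Shared Bank

All output coordinates of HypE use the same bank. To measure the cost of this sharing, consider an *ensemble*: a sum of the scores of finitely many HypE models, each with its own bank of budget $q$. Let $q_{\rm ens}(\tau)$ be the least budget of an ensemble that represents $\tau$.

The obstruction in Theorem 3 is the same linear identity for every bank. Ensembles therefore improve neither the factorial law nor the worst-case value $\alpha$. On typical worlds, the improvement is quadratic.

**Theorem 5 (Ensembles).** *Let $\alpha\to\infty$ with $N\ge\alpha$ and $\log\log T=o(\alpha^{1/6})$. For a random world, or a random simple world,*
$$\frac{q_{\rm ens}(\tau)-2\sqrt\alpha}{\alpha^{1/6}}\longrightarrow\kappa\quad\text{in probability},$$
*where $\kappa\approx-1.80$ is the median of the GUE Tracy–Widom distribution $F_2$.*

*Proof idea.* For ensembles, the length of the longest decreasing subsequence takes the place of the number of descents.

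| Budget $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Degrees of freedom, one model | 1 | 58 | 360 | 662 | 719 | 720 |
| Degrees of freedom, ensemble | 1 | 132 | 513 | 694 | 719 | 720 |
| Number of facts up to which representation is guaranteed | 0 | 2 | 11 | 59 | 359 | 720 |

*Table 1: One relation on the 720 orders of six distinct entities.*

## 6 Conclusions

The filter budget limits HypE in a way that no embedding dimension can repair. For $N\ge\alpha$, the worst world needs $\alpha$ weights per position, and a typical world needs about $\alpha/2$. For sparse worlds, the arity plays no role. We have not closed the logarithmic gap in Theorem 4, which leaves a natural question: for $N=\alpha$ and one relation, does almost every world have $q(\tau)=\alpha/2+O(1)$?

## Supplementary Material

A space $V\subseteq\mathbb R^X$ *realizes* a pattern $y\in\{\pm1\}^X$ if some $v\in V$ has $y_xv(x)>0$ for all $x$. Products of functions are pointwise.

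### The score space

**Lemma 1.** *Fix $n,l,s$ and a bank $\omega$. A family $(\phi_r)_{r\in\mathcal R}$ is computed by a HypE model with this bank if and only if every $\phi_r$ lies in $V(\omega)$. Moreover, $V(\omega)=\bigoplus_XV(\omega)|_X$, where $X$ runs over the classes.*

*Proof.* The coordinate $f(\mathbf e,i)^{(j)}$ is a bilinear form in $\omega_i$ and $\mathbf e$, and the form does not depend on $i$. It therefore equals $\langle\omega_i,g_e^j\rangle$ for some $g_e^j\in\mathbb R^q$, which gives $\phi_r\in V(\omega)$.

Conversely, write all the $\phi_r$ as combinations of $J$ functions (1), with vectors $g_e^j$ for $j\le J$. Take $d=Jnls$. The convolution windows numbered $0,l,\dots,(Jn-1)l$ are disjoint. Assign one to each pair $(j,a)$ with $j\le J$ and $a\le n$. In this window of $\mathbf e$, store the $l$ entries of $g_e^j$ that multiply filter $a$. Let column $j$ of $P$ sum, over $a$, the output of filter $a$ on window $(j,a)$. Then $f(\mathbf e,i)^{(j)}=\langle\omega_i,g_e^j\rangle$. Let $\mathbf r$ hold the coefficients of $\phi_r$, followed by zeros.

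Finally, replace each $g_e$ by $z_eg_e$. On the class in which each $e$ occurs $\nu_e$ times, this multiplies (1) by $\prod_ez_e^{\nu_e}$. Extracting the coefficient of that monomial isolates the class. ∎

For a fixed bank, we may therefore treat each relation and each class separately.

Expand (1) as a polynomial in the entries of the $g_e$, and take its coefficients as the columns of a matrix $F_X(\omega)$ with rows indexed by $X$. This matrix has column space $V(\omega)|_X$. Its entries are polynomials of degree at most $\alpha$ in the $\alpha q$ entries of $\omega$.

### Arbitrary worlds

**Proof of Theorem 1.** Let $K=\#\{x\in X:\operatorname{des}(x)<q\}$, and let $L\subseteq\mathbb R^\alpha$ be the column space of $\omega$. The functions (1) are the products $\prod_i\gamma_{x_i}(i)$ with $\gamma_1,\dots,\gamma_N\in L$. For $w\in X$ and $u_1,\dots,u_\alpha\in\mathbb R^\alpha$, define

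$$
\Pi_w(x)=\operatorname{per}\bigl[u_a(i)\mathbf 1[x_i=w_a]\bigr]_{a,i},\qquad
\Delta_w(x)=\det\bigl[u_a(i)\mathbf 1[x_i=w_a]\bigr]_{a,i}.
$$

Both functions are supported on $X$.

If all $u_a\in L$, then $\Pi_w\in V(\omega)$. Indeed, it is the coefficient of $z_1\cdots z_\alpha$ in the product obtained from $\gamma_e=\sum_{a:w_a=e}z_au_a$. If all $u_a\in L^\perp$, then $\Delta_w\perp V(\omega)$, because
$$
\sum_x\Delta_w(x)\prod_i\gamma_{x_i}(i)=\det\bigl[u_a(i)\gamma_{w_a}(i)\bigr]_{a,i},
$$
and each row of this matrix sums to zero.

Now take the Vandermonde bank. We construct $K$ independent scores and $|X|-K$ independent constraints.

*Scores.* For $\operatorname{des}(w)<q$, let $b_a$ count the descents of $w$ at indices less than $a$, and set $u_a(i)=t_i^{b_a}$. Then $u_a\in L$. To test independence, substitute $t_i=\theta^i$. The term of the permanent indexed by $\sigma$ has weight $\theta^{\sum_iib_{\sigma(i)}}$. By the rearrangement inequality, the exponent is largest exactly when $b_{\sigma(i)}=b_i$ for all $i$.

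Divide by this largest power and let $\theta\to\infty$. The limit is nonzero at $w$ and is supported on rearrangements within the weakly increasing runs of $w$. Among these, $w$ is lexicographically smallest, so the $K$ limits are independent. Some maximal minor of the family $(\Pi_w)$ is thus a nonzero integer polynomial in $t$. It does not vanish at our algebraically independent $t_i$.

*Constraints.* For $\operatorname{des}(w)\ge q$, let $b_a$ count the indices less than $a$ that are not descents, so that $b_a\le\alpha-1-q$. Set $u_a(i)=c_it_i^{b_a}$, where $c_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Lagrange interpolation gives $\sum_ic_it_i^j=0$ for $0\le j\le\alpha-2$, and hence $u_a\in L^\perp$.

Remove the common factor $\prod_ic_i$ from $\Delta_w$ and take the same limit. The result is the signed sum of the rearrangements within the strictly decreasing runs of $w$. These rearrangements are distinct, and $w$ is lexicographically largest among them. As before, the $\Delta_w$ are independent. It follows that $\dim V_q|_X=K$.

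*Other banks.* For $q\ge\alpha$ we have $K=|X|$, so assume $q<\alpha$. For $\omega$ near the Vandermonde bank, project the vectors $u_a$ of each constraint orthogonally onto the new $L^\perp$. By continuity, the resulting $\Delta_w$ remain independent. All minors of $F_X(\omega)$ of order $K+1$ therefore vanish on an open set, and so vanish identically. ∎

**Proof of Theorem 2.** A strictly decreasing run has length at most $N$. The largest possible number of descents is thus $\alpha-\lceil\alpha/N\rceil=\lfloor\alpha(1-1/N)\rfloor$, attained by repeating $N,N-1,\dots,1$. If $q$ exceeds this number, Theorem 1 and Lemma 1 show that $V_q$ contains every function.

Otherwise, take the world with one relation for each subset of $\mathcal E^\alpha$. For any bank, Theorem 1 gives a nonzero $h\perp V(\omega)$. A score $\phi$ representing the relation $\{x:h(x)>0\}$ would have $\langle h,\phi\rangle>0$, which is impossible. ∎

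### Sparse worlds

The space $V_q$ is spanned by the functions $\prod_ig_{x_i}(t_i)$, where the $g_e$ are polynomials of degree less than $q$. Consequently,
$$V_aV_b\subseteq V_{a+b-1}. \tag{2}$$

Each indicator $\mathbf 1[x_i=e]$ lies in $V_2$. To see this, take $g_{e'}(t)=t-t_i+\eta\mathbf 1[e'=e]$, divide the product by $\eta$, and let $\eta\to0$. The limit is $\mathbf 1[x_i=e]\prod_{j\ne i}(t_j-t_i)$.

Let $I_q$ be the span of all products of at most $q-1$ such indicators, including the empty product. By (2), $I_q\subseteq V_q$.

**Lemma 2.** *Let $h$ be a nonzero function on a class $X$.*

*(a) If $h\perp I_q|_X$, then $h$ is positive at $2^{q-1}$ or more points.*

*(b) If $X$ is simple and $h\perp V_q|_X$, then $h$ is positive at $(q+1)!/2$ or more points.*

*Proof.* We use induction on $q$. In both parts $h$ sums to zero, which settles $q=1$. For $q\ge2$, each *slice* $h\cdot\mathbf 1[x_i=e]$ satisfies the hypothesis for $q-1$. This follows from the definition in (a), and from (2) in (b).

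(a) The support of $h$ contains two sequences, which differ at some position $i$. That position gives two nonzero slices with disjoint supports. Apply the induction hypothesis to both.

(b) Suppose that every entity occupies at most $q$ different positions across the support of $h$. Fix $w$ in the support. For each entity $e$ of $w$, choose $g_e$ of degree less than $q$ that is nonzero at the $t_i$ with $w_i=e$, and zero at $t_j$ for every other position $j$ that $e$ occupies. On the support of $h$, the product $\prod_ig_{x_i}(t_i)$ is nonzero only at $w$. This contradicts orthogonality.

Some entity therefore occupies at least $q+1$ positions. Since $X$ is simple, the corresponding nonzero slices have disjoint supports. Each is positive at $q!/2$ or more points. ∎

Applying Lemma 2 to both $h$ and $-h$ bounds the size of the support of $h$. By linear duality, for $Y\subseteq X$,
$$
I_q|_Y=\mathbb R^Y\ \text{ if }|Y|<2^q,\qquad
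V_q|_Y=\mathbb R^Y\ \text{ if $X$ is simple and }|Y|<(q+1)!. \tag{3}
$$

**Proof of Theorem 3.** Suppose $V_q|_X$ does not realize the truth pattern $y$ of some relation. By Gordan's theorem of the alternative, there is a nonzero $h\perp V_q|_X$ with $y_xh(x)\ge0$ for all $x$. Every point at which $h$ is positive is then a fact, so Lemma 2 gives both upper bounds. In a simple world, the nonsimple classes contain no facts and are handled by the constant $-1$.

For sharpness, let the facts be the even permutations of $(1,\dots,q+1)$, each followed by $(q+2,\dots,\alpha)$. Take the alternating sum of (1) over all permutations of the first $q+1$ entries. It is a multiple of $\det[\langle\omega_i,g_e\rangle]_{i,e\le q+1}$, which is zero. The alternating sum of every score is therefore zero, whereas a representing score would make it positive. ∎

### Counting sign patterns

The next lemma replaces the general position hypothesis of Cover's theorem.

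**Lemma 3.** *Let $X$ be a finite set, $0<\delta<1/2$, and $D$ a positive integer. Let $U,W,V\subseteq\mathbb R^X$ be subspaces with $UW\subseteq V$, and suppose that:*

1. *the function $S\mapsto\dim U|_S$ is invariant under a transitive group of permutations of $X$;*
2. *$\dim U\ge(1/2+\delta)|X|$;*
3. *$W|_Y=\mathbb R^Y$ whenever $|Y|\le D$.*

*Then $V$ realizes all but a fraction $|X|\exp(-2\delta^2D)$ of the sign patterns.*

*Proof.* Say that a function *isolates $x$ from $S$* if it is nonzero at $x$ and zero on $S\setminus\{x\}$. Let $S$ contain each point independently with probability $p$. Let $A_x$ be the event that some function in $U$ isolates $x$ from $S$. Let $B_x$ be the increasing event that no function in $V$ does.

*Step 1: $A_x$ is not too rare.* A function in $U$ that vanishes on $S$, and at every $x$ for which $A_x$ occurs, is zero. Hence $\dim U\le|S|+\sum_x\mathbf 1_{A_x}$. The event $A_x$ says that $\dim U|_{S\cup\{x\}}>\dim U|_{S\setminus\{x\}}$, so its probability does not depend on $x$. Taking expectations gives
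$$\Pr_p(A_x)\ge1/2+\delta-p. \tag{4}$$

*Step 2: $B_x$ is very rare.* We may assume that $B_x$ is nonempty. Let $H(S)$ be the least size of a set $Y$ with $S\cup Y\in B_x$.

Suppose $u\in U$ isolates $x$ from $S$, and let $|Y|<D$. By condition 3, some $w\in W$ isolates $x$ from $Y$. Then $uw\in V$ isolates $x$ from $S\cup Y$. Thus $H\ge D$ on $A_x$.

The function $|S|+H(S)$ is increasing, so by Harris's inequality its covariance with $\mathbf 1_{B_x}$ is nonnegative. Since $H=0$ on $B_x$,
$$
\frac{d}{dp}\Pr_p(B_x)=\frac{\operatorname{Cov}_p(|S|,\mathbf 1_{B_x})}{p(1-p)}
\ge4\,\mathbb E_p[H]\Pr_p(B_x)\ge4D\Pr_p(A_x)\Pr_p(B_x).
$$
Divide by $\Pr_p(B_x)$, insert (4), and integrate from $1/2$ to $1/2+\delta$. This gives $\Pr_{1/2}(B_x)\le\exp(-2\delta^2D)$.

*Step 3: from sets to signs.* Call $S$ *good* if it lies in no $B_x$. By Step 2, all but a fraction $|X|\exp(-2\delta^2D)$ of the subsets of $X$ are good.

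For a good $S$, choose for each $x$ a function $v_x\in V$ isolating $x$ from $S$. A generic combination of the $v_x$ with $x\notin S$ vanishes exactly on $S$. Adding small multiples of the $v_x$ with $x\in S$ produces arbitrary signs on $S$ and preserves the other signs. The family $\mathcal F$ of realized patterns therefore contains a subcube whose set of free coordinates is $S$.

It remains to show that any family $\mathcal F\subseteq\{\pm1\}^X$ has at most $|\mathcal F|$ such free sets. This is the reverse Sauer inequality [Bollobás and Radcliffe, 1995], which follows by induction on $|X|$. The case $X=\emptyset$ is immediate. Otherwise, split $\mathcal F$ by its sign at a point $x$ and delete that coordinate, obtaining $\mathcal F_+$ and $\mathcal F_-$. A free set avoiding $x$ is free for $\mathcal F_+\cup\mathcal F_-$. A free set containing $x$ becomes free for $\mathcal F_+\cap\mathcal F_-$ when $x$ is removed. The sizes of these two families sum to $|\mathcal F|$. ∎

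For the lower bounds, we must allow the bank to depend on the world.

**Lemma 4.** *Let $F(\omega)$ be a matrix with $M$ rows, whose entries are polynomials of degree at most $\alpha$ in $k\le M$ real variables. Suppose its rank is always at most $(1/2-\delta)M$, where $\delta>0$. Then the column spaces of all the matrices $F(\omega)$ together realize at most a fraction*
$$(22\alpha M^2)^k\exp(-2\delta^2M)$$
*of the sign patterns.*

*Proof.* Put $G=FF^\top$, and choose a witness $\omega_y$ for each realized pattern $y$. Choose $z\in\mathbb R^M$ such that
$$G_{xB}G_{BB}^{-1}z_B\ne z_x$$
at every witness, for every independent set $B$ of rows and every $x\notin B$. For empty $B$, the left side is zero. These conditions exclude finitely many hyperplanes.

Fix $y$ and work at $\omega_y$. Minimize $\|c\|^2$ subject to $y_x((Fc)_x-z_x)\ge0$ for all $x$. The constraints are feasible, since a vector realizing $y$ can be scaled up. By the optimality conditions, the minimizer is a nonnegative combination of the signed rows $y_xF_x$ whose constraints are tight. By Carathéodory's theorem for cones, we may write it as $c=F_B^\top\lambda$, where the rows in $B$ are independent and tight, and $y_x\lambda_x>0$ on $B$.

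Tightness gives $\lambda=G_{BB}^{-1}z_B$. Therefore
$$
y_x=\operatorname{sign}(G_{BB}^{-1}z_B)_x\quad(x\in B),\qquad
y_x=\operatorname{sign}(G_{xB}G_{BB}^{-1}z_B-z_x)\quad(x\notin B).
$$
Multiplying by $\det G_{BB}>0$ shows that $y$ is the sign vector at $\omega_y$ of $M$ polynomials of degree at most $2\alpha M$. These polynomials depend only on $B$ and $z$.

By Warren (1968), $M$ polynomials of degree at most $\rho$ in $k$ variables, with $1\le k\le M$, have at most $(11\rho M/k)^k$ sign vectors without zeros. For $k=0$ there is at most one. Each $B$ thus accounts for at most $(22\alpha M^2)^k$ patterns. Since $|B|\le(1/2-\delta)M$, Hoeffding's inequality leaves at most $2^M\exp(-2\delta^2M)$ choices of $B$. ∎

### Typical worlds

**Proof of Theorem 4.** We first locate the median number of descents, and then apply Lemmas 3 and 4.

Let $Z$ be the number of descents of a uniform element of a class $X$ in which each entity $e$ occurs $\nu_e$ times. Its mean is
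$$\mu_X=\frac{\alpha^2-\sum_e\nu_e^2}{2\alpha}\le\mu.$$
Call $X$ *balanced* if $\nu_1,\dots,\nu_N$ differ by at most one. In that case $\sum_e\nu_e^2\le\alpha\lceil\alpha/N\rceil$, so $\mu_X\ge\mu-1/2$.

Set $\delta=1/(4\sqrt\alpha)$. We claim that, for every class,
$$\Pr(Z\le\mu_X+4)\ge\tfrac12+\delta,\qquad\Pr(Z\le\mu_X-4)\le\tfrac12-\delta. \tag{5}$$

The polynomial $\sum_{x\in X}z^{\operatorname{des}(x)}$ has only real roots [Simion, 1984]. Hence $Z$ is distributed as a sum of fewer than $\alpha$ independent Bernoulli variables, and its standard deviation $\sigma$ is at most $\sqrt\alpha/2$. If $\sigma\le2$, Chebyshev's inequality gives (5).

If $\sigma>2$, we use the Berry–Esseen inequality with constant $0.8$ [van Beek, 1972]. It places the distribution function of $(Z-\mu_X)/\sigma$ within $0.8/\sigma$ of the normal distribution function $\Phi$. By concavity,
$$\Phi(4/\sigma)-\tfrac12\ge\frac2\sigma\bigl(\Phi(2)-\tfrac12\bigr)\ge\frac{0.95}\sigma.$$
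Since $0.15/\sigma\ge\delta$, the symmetry of $\Phi$ gives both parts of (5).

*Upper bound.* Put $a=\lfloor\mu\rfloor+5$ and $U=V_a|_X$. By Theorem 1 and (5), condition 2 of Lemma 3 holds.

For condition 1, note that $\dim U|_S$ is determined by which minors of $F_X$ vanish identically as integer polynomials in $t$. Permuting the positions only renames the variables $t_i$. It therefore preserves these dimensions, and it acts transitively on $X$.

Let $b$ be least with $D=2^b-1\ge16\alpha\ln T$. By (2) and (3), Lemma 3 applies with $W=V_b|_X$ and $V=V_{a+b-1}|_X$. Summing over relations and classes, the probability of failure is at most
$$T\exp\bigl(-D/(8\alpha)\bigr)\le1/T.$$
The budget used is at most $\mu+4+b$, and $b\le\log_2(\alpha\ln T)+6$. For a random simple world, only the simple classes need this argument, and there (3) allows $D=(b+1)!-1$.

*Lower bound.* Put $q=\lfloor\mu\rfloor-4$, and fix one relation and one balanced class $X$. This class is simple when $N\ge\alpha$. Balanced classes are the largest, so $M=|X|\ge\binom{\alpha}{\lfloor\alpha/2\rfloor}$.

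By Theorem 1 and (5), every $F_X(\omega)$ has rank at most $(1/2-\delta)M$. For large $\alpha$, Lemma 4 applies with $k=\alpha q\le\alpha^2$. The probability that some bank realizes the truth pattern on $X$ is at most
$$(22\alpha M^2)^{\alpha^2}\exp\bigl(-M/(8\alpha)\bigr),$$
which tends to zero uniformly. Smaller budgets are covered by padding the bank with zeros. ∎

### Ensembles

**Proof of Theorem 5.** The scores of ensembles form the space $E_q=\sum_\omega V(\omega)$. It splits over classes and is invariant under permutations of the positions.

The matrices $[\langle\omega_i,g_e\rangle]_{i,e}$ are exactly the $\alpha\times N$ matrices of rank at most $q$. Hence $E_q$ is spanned by the tensors $a_1\otimes\cdots\otimes a_\alpha$ whose factors span a space of dimension at most $q$. Multiplication by $\mathbf 1[x_i=e]$ changes only the factor $a_i$, so
$$E_qI_b\subseteq E_{q+b-1}. \tag{6}$$

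By Schur–Weyl duality, $(\mathbb R^N)^{\otimes\alpha}$ is a sum of pairwise nonisomorphic irreducible $GL_N\times S_\alpha$-modules $S_\lambda(\mathbb R^N)\otimes[\lambda]$, indexed by Young diagrams $\lambda$. For a subspace $L$, the space $S_\lambda(L)$ is nonzero exactly when $\lambda$ has at most $\dim L$ rows. Thus $E_q=\sum_{\dim L\le q}L^{\otimes\alpha}$ is the sum of the modules with at most $q$ rows.

Its dimension on $X$ counts pairs of tableaux of a common shape with at most $q$ rows, one semistandard with the content of $X$ and one standard. By the correspondence of Schensted (1961),
$$\dim E_q|_X=\#\{x\in X:\ell(x)\le q\},$$
where $\ell(x)$ is the length of a longest strictly decreasing subsequence.

Breaking ties at random turns a uniform element of $X$ into a uniform permutation, and cannot decrease $\ell$. For a uniform $\pi\in S_\alpha$, we obtain
$$\frac{\dim E_q|_X}{|X|}\ge\Pr(\ell(\pi)\le q),$$
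with equality on simple classes. Baik et al. (1999) prove that $\Pr(\ell(\pi)\le2\sqrt\alpha+z\alpha^{1/6})\to F_2(z)$ for every real $z$. The function $F_2$ is continuous and strictly increasing.

Fix $\eta>0$ and put $q_\pm=\lfloor2\sqrt\alpha+(\kappa\pm\eta)\alpha^{1/6}\rfloor$. There is a constant $\delta\in(0,1/2)$, depending only on $\eta$, such that for large $\alpha$:

- $\dim E_{q_-}|_X\le(1/2-\delta)|X|$ on every simple class;
- $\dim E_{q_+}|_X\ge(1/2+\delta)|X|$ on every class.

A simple class exists because $N\ge\alpha$. Lemma 4 with $k=0$ then gives $\Pr(q_{\rm ens}(\tau)\le q_-)\le\exp(-2\delta^2\alpha!)$.

For the other direction, let $b$ be least with $D=2^b-1\ge\delta^{-2}\ln T$. By (3) and (6), Lemma 3 applies on each class with $U=E_{q_+}|_X$, $W=I_b|_X$ and $V=E_{q_++b-1}|_X$. A union bound gives $q_{\rm ens}(\tau)\le q_++b-1$ with probability at least $1-1/T$. Since $b=o(\alpha^{1/6})$ and $\eta$ was arbitrary, the theorem follows. ∎
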